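# A Short Convergence Proof for Variable-Number Sample-Path Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The variable-number sample-path method of Deng and Ferris applies a derivative-free trust region algorithm to sample averages whose size is chosen by a Bayesian test. We give a short, self-contained proof of its global convergence theorem. Under the original assumptions, and with the implicit conventions of the algorithm written out, the gradient of the expected objective tends to zero along almost every infinite run. Hence every limit point is stationary. The main step is a one-line inequality showing that the gradient norms converge. The proof also shows that the original assumption on the accuracy of the test, imposed on every test performed, forces the sample size to be eventually constant. We therefore also consider the weaker hypothesis that the original analysis actually uses. Under it, the conclusion still holds on runs with bounded iterates or bounded sample sizes, and an example shows that it can fail when both are unbounded.

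**Keywords** sample-path method, derivative-free optimization, trust region method, global convergence

## 1 Introduction

When a system is studied by simulation, its expected performance can be estimated but seldom computed or differentiated. Tuning its parameters leads to the problem

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x,\xi)],\tag{1.1}$$

where $\xi$ is a random vector in $\mathbb R^d$ and $f$ is finite. The *sample-path method* [12] fixes independent copies $\xi_1,\xi_2,\dots$ of $\xi$ and works with the averages

$$\hat f^N(x)=\frac1N\sum_{i=1}^N F(x,\xi_i).\tag{1.2}$$

In the *variable-number sample-path* (VNSP) scheme of Deng and Ferris [5], iteration $k$ takes one step of Powell's UOBYQA algorithm [11] on $\hat f^{N_k}$. A Bayesian test decides when $N_k$ must grow. The main theorem of [5] states that, under six assumptions, every limit point of the iterates $x_k$ is stationary for $f$ with probability 1 (w.p.1).

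The aim of this paper is a short proof of that theorem. The argument in [5] first drives a subsequence of model gradients to zero, using a case distinction and a fourth-moment estimate. For the passage to true gradients, and then to all limit points, it refers to two proofs of Conn, Scheinberg and Toint [3]. We know of no other proof for this algorithm. Analyses of related methods [1, 2] pass from a subsequence to the whole sequence by following the excursions of the gradient norm between two levels. We use instead the inequality

$$\|\nabla f(x_k)\|^2-\|\nabla f(x_{k+1})\|^2\le C\big[\hat f^{N_k}(x_k)-\hat f^{N_k}(x_{k+1})\big].\tag{1.3}$$

If the observed reductions on the right have a finite sum, the gradient norms converge, so one subsequence determines their limit. This gives $\nabla f(x_k)\to0$ on almost every infinite run under Assumptions 1–5 of [5] (Theorem 2). That statement contains Theorems 1–3 of [5], and their Assumption 6 is not needed.

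One hypothesis calls for care. Assumption 4 of [5] bounds the error in the risk estimated by the test. We take it as written, for every sample size that is tested, and find that it makes $N_k$ eventually constant. To allow $N_k\to\infty$ one must weaken it, and the analysis in [5] indeed uses only one of its consequences. In the case $N_k\to\infty$, however, that analysis applies a moment bound for fixed points at iterates that depend on the same samples. Under the weaker hypothesis we prove convergence on runs with bounded iterates or bounded sample sizes (Theorem 3). We also show that some such restriction is necessary (Proposition 1).

Several ingredients come from earlier work. The lower bound on the trust region radius is classical; see [3, 10] and [5, Lemma 6]. Inequality (1.3) is a one-step relative of an estimate of Shultz, Schnabel and Byrd [15], presented in [10, Chapter 4]. For Theorem 3 we split the change in the sample average into a martingale term and an empirical error, as Mairal, Bach, Ponce and Sapiro [9] do for online matrix factorization. For the ASTRO-DF family of methods [14], the dependence of a trial point on the samples was recently treated through uniform error bounds by Dzahini, Shashaani and Cartis [7, 13]. Those analyses, like [8], draw fresh samples at each iteration, whereas VNSP keeps all of its samples.

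Section 2 describes the models, the algorithm and the test. Section 3 contains the convergence proofs. Section 4 gives the example, which the proofs do not depend on.

## 2 The Algorithm and Its Assumptions

Assumptions 1–6 are those of [5], with the same numbers.

**Assumption 1** *Each $F(\cdot,y)$ is twice continuously differentiable, with $\|\nabla_xF\|\le\kappa_{Fg}$ and $\|\nabla_x^2F\|\le\kappa_{Fh}$ on $\mathbb R^n\times\mathbb R^d$.*

**Assumption 2** *Each $F(\cdot,y)$ is bounded below, and so is $f$.*

By dominated convergence, $\nabla f=\mathbb E\nabla_xF$. Thus the gradients of $f$ and of every $\hat f^N$ are bounded by $\kappa_{Fg}$ and are Lipschitz with constant $\kappa_{Fh}$.

### 2.1 Quadratic interpolation models

Iteration $k$ keeps a set $\mathcal I_k=\{y^1,\dots,y^L\}$, with $L=\frac12(n+1)(n+2)$, on which quadratic interpolation is uniquely solvable. Let $l_1,\dots,l_L$ be its Lagrange functions. We write $Q_k^N$ and $Q_k^\infty$ for the interpolants of $\hat f^N$ and $f$, and $g_k^N$ and $g_k^\infty$ for their gradients at $x_k$.

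**Assumption 3** *The Hessians of the models $Q_k^N$ have norm at most $\kappa_{Qh}$.*

Let $\mathcal B_k(\delta)$ be the closed ball of radius $\delta$ about $x_k$. We need only one property of a set that is *adequate* in $\mathcal B_k(\delta)$: it lies in the ball, and $\sum_j|l_j|\le\Lambda$ there, for a fixed constant $\Lambda$. In [3] the bound is placed on the Newton fundamental polynomials. Their values on $\mathcal I_k$ form a unit triangular matrix with bounded entries, so the Lagrange functions are then bounded too. The following estimate is standard [3, 4].

**Lemma 1** *Let Assumption 1 hold, let $\mathcal I_k$ be adequate in $\mathcal B_k(\delta)$, and let $Q$ interpolate $h$, where $h=f$ or $h=\hat f^N$. With $\kappa_e=\frac12(1+\Lambda)\kappa_{Fh}$,*

$$|h-Q|\le\kappa_e\delta^2\ \text{ on }\mathcal B_k(\delta),\qquad \|\nabla h(x_k)-\nabla Q(x_k)\|\le\kappa_e\delta .$$

*Proof* Let $T$ be the linear Taylor polynomial of $h$ at $x_k$, and put $q=Q-T=\sum_j(h-T)(y^j)\,l_j$. On the ball, $|h-T|\le\frac12\kappa_{Fh}\delta^2$, and hence $|q|\le\frac12\Lambda\kappa_{Fh}\delta^2$. This gives the first bound. The second follows from $2\delta\,\nabla q(x_k)^Tw=q(x_k+\delta w)-q(x_k-\delta w)$ for unit vectors $w$. $\square$

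### 2.2 The trust region iteration

The reduction predicted by the model is

$$p_k^N=Q_k^N(x_k)-\min_{\|s\|\le\Delta_k}Q_k^N(x_k+s).\tag{2.1}$$

Put $\psi_k(t)=t\min[t/\kappa_{Qh},\Delta_k]$, an increasing function of $t\ge0$. A steepest descent step of length $\tau=\min[\|g_k^N\|/\kappa_{Qh},\Delta_k]$ lowers the model by at least $\tau\|g_k^N\|-\frac12\kappa_{Qh}\tau^2$. This gives the usual Cauchy bound

$$p_k^N\ge\tfrac12\psi_k(\|g_k^N\|).\tag{2.2}$$

Fix constants $0<\eta_0\le\eta_1<1$, $0<\gamma_0\le\gamma_1<1\le\gamma_2$, $\epsilon_1>0$ and $\epsilon_2\ge1$.

**Algorithm 1** *Choose $x_0$, $\Delta_1>0$, $N_0\ge2$ and $\mathcal I_1$, and select $x_1\in\mathcal I_1$ using the first $N_0$ samples. For $k=1,2,\dots$, set $N=N_{k-1}$ and do the following.*

(a) *Improve $\mathcal I_k$, if necessary, until*

$$\|g_k^N\|>\epsilon_1,\quad\text{or}\quad\mathcal I_k\text{ is adequate in }\mathcal B_k(\delta)\text{ for some }0<\delta\le\epsilon_2\|g_k^N\|.\tag{2.3}$$

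(b) *Apply the test of Section 2.3. If it fails, increase $N$ and return to* (a). *Otherwise set $N_k=N$ and $p_k=p_k^N$.*

(c) *Take a minimizer $s_k$ in* (2.1) *and set $\rho_k=[\hat f^{N_k}(x_k)-\hat f^{N_k}(x_k+s_k)]/p_k$.*

(d) *Choose*

$$\Delta_{k+1}\ \begin{cases}\in[\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k\ge\eta_1,\\ \in[\gamma_0\Delta_k,\gamma_1\Delta_k]&\text{if }\rho_k<\eta_1\text{ and }\mathcal I_k\text{ is adequate in }\mathcal B_k(\Delta_k),\\ =\Delta_k&\text{otherwise.}\end{cases}\tag{2.4}$$

(e) *Form $\mathcal I_{k+1}$ from $\mathcal I_k$. In the first case of* (2.4), *exchange one point for $x_k+s_k$. In the third case, improve the set.*

(f) *If* (e) *introduced a point $x^+$ with $\hat f^{N_k}(x_k)-\hat f^{N_k}(x^+)\ge\eta_0p_k$, set $x_{k+1}=x^+$ and call the iteration successful. Otherwise set $x_{k+1}=x_k$.*

Note that $\rho_k\ge\eta_1$ implies success. As in [5], the theory concerns *infinite runs*, in which no stopping rule intervenes and every iteration is completed. The description in [5] leaves four points implicit, and we fix them as follows.

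1. The model that produces the step has passed both (a) and (b). In [5] the test is listed first, but its outcome is applied to the final model, so we test after the set has been settled.
2. The points introduced in (e) lie in the trust region. Hence $\|x_{k+1}-x_k\|\le\Delta_k$.
3. Improvement takes finitely many iterations: the third case of (2.4) cannot persist forever at a fixed iterate. This is also used at the end of the proof of [5, Theorem 1].
4. Every decision is a measurable function of the samples drawn so far and of auxiliary random numbers $U$, which are independent of the samples.

### 2.3 The Bayesian test

Fix $0<\kappa_{mdc}<\frac12$; the value in [5] is $0.49$. The test is meant to secure the *sufficient reduction criterion*

$$p_k^N\ge\kappa_{mdc}\,\psi_k(\|g_k^\infty\|).\tag{2.5}$$

The unknown vector $g_k^\infty$ is given a normal posterior with mean $g_k^N$ and covariance $S/N$. Here $S$ is the sample covariance of the gradients at $x_k$ of the interpolants of $F(\cdot,\xi_1),\dots,F(\cdot,\xi_N)$. The test draws $M$ independent vectors from this posterior. It counts the number $M_{fail}$ of draws that violate (2.5) when put in place of $g_k^\infty$, and it passes if $M_{fail}/M\le\alpha_k/2$.

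Let $E_k^N$ be the event that iteration $k$ tests a model with $N$ samples and this model violates (2.5).

**Assumption 4** *W.p.1, whenever iteration $k$ tests the sample size $N$,*

$$\left|Pr(E_k^N)-\frac{M_{fail}}M\right|\le\frac{\alpha_k}2.\tag{2.6}$$

**Assumption 5** *The significance levels $\alpha_k>0$ satisfy $\sum_k\alpha_k<\infty$.*

**Lemma 2** *Let Assumptions 3–5 hold. On almost every infinite run, $N_k$ is eventually constant, and* (2.5) *holds with $N=N_k$ for all large $k$.*

*Proof* Fix $k$ with $\alpha_k<1$, and a size $N$ that iteration $k$ tests with positive probability. Given the past, $M_{fail}$ is binomial with parameters $M$ and $\pi$, where $\pi$ is the posterior probability of a violation. By (2.3), $g_k^N\ne0$. By (2.2) and $\kappa_{mdc}<\frac12$, no vector close to the posterior mean $g_k^N$ gives a violation. So $\pi<1$.

Therefore $M_{fail}=0$ has positive probability, and (2.6) yields $Pr(E_k^N)\le\alpha_k/2$. Now (2.6) excludes the outcome $M_{fail}=M$, whose conditional probability is $\pi^M$. Hence $\pi=0$ w.p.1, and the test passes.

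It follows that $N_k=N_{k-1}$ for all large $k$. Moreover $\sum_kPr(E_k^N)<\infty$ for each of the countably many $N$, so the Borel–Cantelli lemma gives the second claim. $\square$

Lemma 2 shows that Assumption 4 is restrictive. The analysis in [5, Section 3] uses Assumptions 4 and 5 only through the second claim of the lemma, which we record as a weaker hypothesis.

**Assumption 4′** *On almost every infinite run,* (2.5) *holds with $N=N_k$ for all large $k$.*

By the Borel–Cantelli lemma, this also holds whenever the models actually used violate (2.5) with summable probabilities, as required in [5, (2.25)]. It permits $N_k\to\infty$. Only in that case do we use the last assumption, and then only its variance bound.

**Assumption 6** *For all $x,x'$, the second and fourth central moments of $F(x,\xi)-F(x',\xi)$ are at most $\kappa_{\sigma^2}$ and $\kappa_{\sigma^4}$, respectively.*

## 3 Convergence Analysis

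Denote the observed reduction by

$$a_k=\hat f^{N_k}(x_k)-\hat f^{N_k}(x_{k+1}).$$

Then $a_k\ge\eta_0p_k>0$ at successful iterations, and $a_k=0$ at the others. We begin with a deterministic statement about a single run.

**Theorem 1** *Let Assumptions 1 and 3 hold. Consider an infinite run on which $\sum_ka_k<\infty$ and* (2.5) *holds with $N=N_k$ for all large $k$. Then*

$$\liminf_{k\to\infty}\|g_k^\infty\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\nabla f(x_k)=0.\tag{3.1}$$

*Proof* Put $m_k=\max[\|g_k^{N_k}\|,\|g_k^\infty\|]$ and $\nu_k=\|\nabla f(x_k)\|$. For all large $k$,

$$p_k\ge\kappa_{mdc}\,\psi_k(m_k)\qquad\text{and}\qquad\nu_k\le\kappa\,m_k,\tag{3.2}$$

where $\kappa=\max[\kappa_{Fg}/\epsilon_1,\,1+\kappa_e\epsilon_2]$. The first inequality combines (2.2) and (2.5). The second follows from $\nu_k\le\kappa_{Fg}$ if $\|g_k^{N_k}\|>\epsilon_1$. Otherwise (2.3) and Lemma 1 give $\nu_k\le\|g_k^\infty\|+\kappa_e\epsilon_2\|g_k^{N_k}\|$.

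*Step 1: $\liminf m_k=0$.* Suppose that $m_k\ge\epsilon>0$ for all large $k$. If the radius is reduced at such an iteration, then (2.4), (3.2) and Lemma 1 give

$$(1-\eta_1)\kappa_{mdc}\,\psi_k(\epsilon)\le(1-\rho_k)p_k\le2\kappa_e\Delta_k^2.$$

This is impossible for small $\Delta_k$, where $\psi_k(\epsilon)=\epsilon\Delta_k$. Since $\Delta_{k+1}\ge\gamma_0\Delta_k$, the radii are bounded away from zero, and by (3.2) so are the $p_k$. As $\sum a_k<\infty$, only finitely many iterations are successful. After the last of them the radius never grows, and by convention 3 it is reduced infinitely often. Thus $\Delta_k\to0$, a contradiction.

*Step 2: $\nu_k$ converges.* At a successful iteration with $k$ large, $\|x_{k+1}-x_k\|\le\Delta_k$ and (3.2) give

$$\nu_k^2-\nu_{k+1}^2\le2\nu_k(\nu_k-\nu_{k+1})\le2\nu_k\min[\nu_k,\kappa_{Fh}\Delta_k]\le C'\psi_k(m_k)\le Ca_k,\tag{3.3}$$

with $C'=2\kappa\max[\kappa\kappa_{Qh},\kappa_{Fh}]$ and $C=C'/(\eta_0\kappa_{mdc})$. At an unsuccessful iteration both ends of (3.3) are zero. The bounded sequence $\nu_k^2+C\sum_{j<k}a_j$ is therefore eventually nondecreasing. It converges, and hence so does $\nu_k$.

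By Step 1 and (3.2), the limit of $\nu_k$ is zero. Step 1 also gives $\liminf\|g_k^\infty\|=0$. $\square$

The theorem of Deng and Ferris follows at once.

**Theorem 2** *Let Assumptions 1–5 hold. Then* (3.1) *holds on almost every infinite run. In particular, every limit point of $\{x_k\}$ is stationary for $f$.*

*Proof* By Lemma 2, for all large $k$ the criterion (2.5) holds and $N_k$ equals a fixed $N$. The tail of $\sum a_k$ then telescopes, and it is finite because $\hat f^N$ is bounded below. Apply Theorem 1 and the continuity of $\nabla f$. $\square$

This completes the proof of the main theorem. The rest of the paper concerns the weaker Assumption 4′, under which only the summability of the $a_k$ remains in question. Define

$$D_i(x)=F(x,\xi_i)-F(x_0,\xi_i)-f(x)+f(x_0),\qquad e_N=\frac1N\sum_{i=1}^ND_i .$$

Put $z_{N_0}=x_1$. For $N>N_0$, let $z_N$ be the current iterate when $\xi_N$ is first drawn, or $x_0$ if it is never drawn.

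**Theorem 3** *Let Assumptions 1–3, 4′ and 6 hold. Then* (3.1) *holds on almost every infinite run for which $\{N_k\}$ is bounded, or $\{x_k\}$ is bounded, or*

$$\sum_{N\ge N_0}\frac{|e_N(z_{N+1})|}N<\infty.\tag{3.4}$$

*Proof* By Theorem 1 it suffices to show that $\sum a_k<\infty$. For bounded $N_k$ the sum telescopes as before, so let $N_k\to\infty$.

Suppose that (3.4) holds. The iterations with $N_k=N$ lead from $z_N$ to $z_{N+1}$, and these points coincide if there are no such iterations. The function $h_N=f+e_N$ differs from $\hat f^N$ by a constant, and $h_N-h_{N-1}=(D_N-e_{N-1})/N$. Hence

$$\begin{aligned}\sum_{k:\,N_k\le J}a_k&=\sum_{N=N_0}^J\big[h_N(z_N)-h_N(z_{N+1})\big]\\&=h_{N_0}(x_1)-h_J(z_{J+1})+\sum_{N=N_0+1}^J\frac{D_N(z_N)}N-\sum_{N=N_0+1}^J\frac{e_{N-1}(z_N)}N.\end{aligned}\tag{3.5}$$

For $N>N_0$, the point $z_N$ is determined by $U,\xi_1,\dots,\xi_{N-1}$. Given these, $D_N(z_N)$ has mean zero and variance at most $\kappa_{\sigma^2}$. The first sum in the last line is thus a martingale bounded in $L^2$, and such a martingale converges w.p.1 [6]. The second sum converges by (3.4). Also by (3.4), $|e_J(z_{J+1})|\le1$ for infinitely many $J$, and for these $h_J(z_{J+1})\ge\inf f-1$. The left side of (3.5) is nondecreasing in $J$ and bounded along a subsequence, so $\sum a_k<\infty$.

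It remains to verify (3.4) for bounded iterates. Fix a ball $B$ of integer radius about $x_0$, and take an $r$-net of $B$ with $O(r^{-n})$ points. The function $e_N$ is $2\kappa_{Fg}$-Lipschitz, and $\mathbb E\,e_N(x)^2\le\kappa_{\sigma^2}/N$ at each point of the net. With $r=N^{-1/(n+2)}$,

$$\mathbb E\sup_B|e_N|\le2\kappa_{Fg}r+O\big((r^{-n}/N)^{1/2}\big)=O\big(N^{-1/(n+2)}\big).$$

So w.p.1, $\sum_N\sup_B|e_N|/N<\infty$ for all of these countably many balls. A bounded run stays in one of them. $\square$

Comment: For fixed $x$, Assumption 6 gives $\mathbb E\,e_N(x)^4=O(N^{-2})$; see [5, (2.33)]. Situation (b) in the proof of [5, Theorem 1] uses this kind of bound at the iterates. If it were valid at $x=z_{N+1}$, then (3.4) would hold w.p.1 and Theorem 3 would need no restriction. The next section shows that the assumptions do not justify this step.

## 4 An Example with Unbounded Iterates

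In the example, the iterates visit distant wells, each of which is deep for only one of the samples drawn. When the sample size doubles, the current well turns into a hill, and the iterates return to where they began.

**Proposition 1** *There are a problem with $n=2$ and an implementation of Algorithm 1 with the following properties. Assumptions 1–3, 4′, 5 and 6 hold, and* (2.6) *holds at every test that passes. With probability at least $\frac12$, the run is infinite, $\|g_k^\infty\|=\|\nabla f(x_k)\|=3$ for all $k$, and $\{x_k\}$ has a nonstationary limit point.*

*Proof* *The function.* Write $x=(u,v)$, and let $\xi=(\zeta,\theta)$ be uniform on $[1,2]\times(0,1)$. Set $F=0$ for $\xi$ outside this rectangle. Fix three smooth nonnegative functions:

- $\phi$ has compact support, and equals $(u-1)^2$ near $0$ and $u^2$ near $1$;
- $\chi$ has period 2, and equals 1 near the even integers and 0 near the odd integers;
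- $\beta\le1$ is supported in $[-2,2]$ and equals 1 on $[-1,1]$.

Let $b_k=20^k$, and let $t_k\to0$ be a positive sequence to be chosen later. Divide $[0,1)$ into $b_k^8$ equal intervals, and call those that meet $[0,t_k]$ the *cells* of level $k$. A *site* of level $k$ is a triple $\sigma=(k,N,A)$, where $1\le N\le b_k$ and $A$ is a cell of level $k$. Give each such site an interval of length $4b_k^2$, and lay these intervals end to end from $v=2$, in order of level. Their midpoints $v_\sigma$ are even integers, with $v_\sigma\le5b_k^{11}$. Define

$$F(x,\xi)=\zeta\phi(u)\chi(v)+W(v,\theta),\qquad W(v,\theta)=\sum_{\sigma=(k,N,A)}k\big(3-4N\mathbf 1_A(\theta)\big)\,\beta\Big(\frac{v-v_\sigma}{b_k^2}\Big).$$

Since $4kN\le b_k^2$, Assumption 1 holds with constants independent of $\{t_k\}$. On the interval of a site, the fourth central moment of $W(v,\theta)$ is at most $(4kN)^4b_k^{-8}\le1$, which gives Assumption 6. Each $\theta$ lies in finitely many cells, and each term of $W$ has nonnegative mean, which gives Assumption 2.

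*The implementation.* Take $x_0=x_1=(0,0)$, $N_0=2$, $\eta_1=\frac12$ and $\alpha_k=2^{-k}/M$, so that a test passes exactly when $M_{fail}=0$. Double $N$ after each failed test. Every step will have the form $(\pm1,V)$ with $|V|\ge1$, and will satisfy $\rho_k\ge\eta_1$. We may therefore take $\gamma_2=20^{12}$ and $\Delta_k=b_k^{12}$.

Every tested model is built on the stencil $x_k+\delta\{(0,0),(\pm1,0),(0,\pm1),(1,1)\}$, with $\delta$ small and fixed. We take the adequacy constant large enough for this stencil to be adequate in $\mathcal B_k(2\delta)$.

This choice is consistent with the algorithm. Let step (e) exchange $x_k-(0,\delta)$ for $x_{k+1}$. The exchange adds $\lambda w(w-\delta)$ to the model, where $w$ is the second coordinate of $x-x_k$. Here $\lambda=O(1/|V|)$, because $\hat f^N$ is Lipschitz and, as shown below, $p_k\le2$. So the new model has bounded Hessian and bounded gradient at $x_{k+1}$, and we take $\kappa_{Qh}$ and $\epsilon_1$ above these bounds. The new set has diameter at least 1 and contains two points at distance $\delta$, so for small $\delta$ it is adequate in no ball. Step (a) must then improve it, and we let it install the stencil at $x_{k+1}$.

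*The tests.* Suppose that $x_k=(u,v)$, where $u\in\{0,1\}$ and $v$ is 0 or a midpoint. With bars denoting averages over $N$ samples,

$$Q_k^N(u',v')=\bar\zeta\,(u'-1+u)^2+\bar W(v),\qquad p_k^N=\bar\zeta\in[1,2],\qquad\|g_k^\infty\|=\|\nabla f(x_k)\|=3.$$

For large $\kappa_{Qh}$, the criterion (2.5) always holds. All tests will take place at such points. Hence Assumption 4′ holds, and the left side of (2.6) is zero at every test that passes.

A posterior draw has the form $(\pm2Z,0)$, where $Z$ is normal with mean $\bar\zeta$ and variance equal to the sample variance of the $\zeta_i$ divided by $N$. If $\kappa_{mdc}\kappa_{Qh}>2$, the draw gives a violation exactly when $\bar\zeta<4\kappa_{mdc}Z^2/\kappa_{Qh}$. This rule involves only the $\zeta_i$ and the Monte Carlo numbers. We use it to define $N_k$ for all $k$, whether or not the run lasts.

Given the $\zeta_i$, the tests at a fixed $N$ fail independently with the same positive probability. So $N_k\to\infty$ w.p.1. Take $\kappa_{Qh}$ so large that each test fails with conditional probability at most $\frac14$. One iteration then multiplies $N$ by a factor of conditional mean at most $\sum_{j\ge0}2^j4^{-j}=2$, so $\mathbb EN_k\le2^{k+1}$.

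*The steps.* Every point $(1-u,v')$ of the trust region minimizes the model. With $N=N_k$, take the first available choice among the following, all of which lie in the trust region.

1. If $\bar W(v)\ge1$, take $v'=0$, where $\bar W=0$.
2. If $\bar W(v)\ge1-k$, take $v'=v_\sigma$ for the first site $\sigma=(k,N_k,A)$ whose cell contains exactly one of $\theta_1,\dots,\theta_{N_k}$. There $\bar W=-k$.
3. Take $v'=v+1$.

In the first two cases $\hat f^{N_k}$ falls by at least $1\ge p_k/2$. In the third it falls by $p_k$, and every $F(\cdot,\xi)$ is constant near the new point. The run then remains in step (a), shrinking the stencil at a stationary point, and no further test occurs.

*The outcome.* Since $\min_{i\le N_k}\theta_i\to0$ w.p.1, Egorov's theorem provides $t_k\to0$ such that, with probability at least $\frac34$, this minimum is at most $t_k$ for every $k$. By Markov's inequality, $N_k\le b_k$ for every $k$, except with probability at most $\sum_k2\cdot10^{-k}=\frac29$. Finally, no cell of any level $k$ contains two of the first $b_{k+1}$ values $\theta_i$, except with probability at most $\sum_kb_{k+1}^2b_k^{-8}<10^{-4}$. All three properties hold together with probability at least $\frac12$.

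On this event, the site required by the second choice always exists. If $v=0$, then $\bar W(v)=0\ge1-k$. If $v$ is the midpoint chosen at iteration $k-1$, then

$$\bar W(v)=(k-1)\Big(3-\frac{4N_{k-1}}{N_k}\Big),$$

which equals $1-k$ when $N_k=N_{k-1}$ and is at least 1 otherwise. So the third choice is never made, and each increase of $N_k$ either finds the iterate on the line $v=0$ or sends it there. One of the points $(0,0)$ and $(1,0)$ is therefore visited infinitely often, and $\|\nabla f\|=3$ at both. $\square$

The example relies on unbounded radii and on an unfavorable choice among the solutions of the subproblem. It limits what can be deduced from the assumptions and says little about behavior in practice.

## 5 Conclusions

Under Assumptions 1 and 3, convergence of an infinite VNSP run follows from two facts: the sufficient reduction criterion eventually holds, and the observed reductions have a finite sum. The standard radius argument then makes the gradient small along a subsequence, and (3.3) extends this to the whole sequence.

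Assumptions 1–5, with Assumption 4 imposed on every test, supply both facts w.p.1. If Assumptions 4 and 5 are replaced by Assumptions 4′ and 6, the second fact still holds on almost every run with bounded iterates or bounded sample sizes. It can fail on other runs, and the convergence theorem can fail with it.
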